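# LIMITS OF DAMPED WAVE EQUATIONS AND LINEARIZATION OF HYPERBOLIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Summary.** Smoothing and linearizing a hyperbolic variational inequality leads to wave equations with a damping coefficient $a(t,x)\ge0$ that has no uniform bound. On a smooth bounded domain of dimension $N\ge2$, we determine which forces in $L^1(0,T;L^2)$ can replace the damping term in the limit, simultaneously for any finite set of data. They are exactly those satisfying a matrix-weighted energy inequality. It follows that, for a sufficiently large fixed $T$, every linear contraction of the energy space is a strong limit of damped propagators. Both results fail for $N=1$. For dry friction and for a unilateral constraint on the velocity, all these limits are generalized derivatives of the solution map at a threshold state of rest. For the same problems, in every dimension, that map fails to be directionally differentiable at some smooth solution.

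## 1. INTRODUCTION

This paper concerns the linearization of the state equation

$$y_{tt}-\Delta y+\beta(y_t)\ni f\quad\text{in }Q=\,]0,T[\,\times\Omega,\qquad y|_\Gamma=0. \tag{1.1}$$

Here $\Omega\subset\mathbb R^N$ is bounded, open and connected, with smooth boundary $\Gamma$, and $\beta$ is a maximal monotone graph. The basic examples are dry friction, $\beta=\operatorname{sign}$, and the constraint $y_t\ge0$.

Tiba [15] derives necessary conditions for the control of (1.1) by replacing $\beta$ with smooth functions $\beta^\varepsilon$. The equation in variations then has the form

$$r_{tt}-\Delta r+a\,r_t=g,\qquad r|_\Gamma=0,\qquad a\ge0, \tag{1.2}$$

where $a$ is the derivative of $\beta^\varepsilon$ along the approximate velocity. So does the adjoint equation, after a time reversal and one integration ([15], (4.21) and (4.25)). In the limit an unknown force appears:

$$r_{tt}-\Delta r+h=g. \tag{1.3}$$

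For locally Lipschitz $\beta$ with a growth condition, a pointwise relation between $h$ and $r_t$ is proposed in [15], (4.44). For multivalued $\beta$ the coefficients have no uniform bound, and their only evident property is their sign. We ask what (1.3) can be in that case.

Call a $C^1$ function $\Theta$ on $\overline Q$, with values in the symmetric $n\times n$ matrices, a *causal weight* if

$$\Theta\ge0,\qquad \Theta_t+v\cdot\nabla\Theta\le0\quad\text{for all }v\in\mathbb R^N,\ |v|\le1. \tag{1.4}$$

Let $N\ge2$, and let $r=(r_1,\dots,r_n)$ consist of finite energy solutions of (1.3), with $g_i,h_i\in L^1(0,T;L^2(\Omega))$. Our main result, Theorem 4.1, says that one sequence of coefficients in (1.2) produces all the $r_i$ in the limit if and only if

$$\int_Q\Theta h\cdot r_t\ge0\quad\text{for every causal weight }\Theta. \tag{1.5}$$

Thus the limit force may store energy, carry it at any speed up to one, and return it without loss. Equations with delay occur as limits. For $T$ above a threshold depending only on $\Omega$, every linear contraction occurs as the map from initial to final states (Theorem 4.2).

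These limits belong to the variational inequality itself. For a class of graphs containing both basic examples, each is a generalized derivative of the solution map at a state of rest on the threshold of motion (Theorem 5.1). For the same graphs and every $N\ge1$, directional differentiability fails at some smooth solution, even in the sense of distributions (Theorem 5.2).

We do not classify limits in which $h$ is more singular than stated above. Nor do we exclude that a particular optimal control has a multiplier with better properties.

The elliptic and parabolic theories are different. Directional differentiability holds for obstacle problems by Mignot [11], Christof [8] and Blomeyer–Christof [3]. In the elliptic case the generalized derivatives are described by local operators with capacitary measures (Rauls–Wachsmuth [13]). Nondifferentiability is known for certain polyhedral sweeping processes (Brokate–Christof [5]).

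That oscillating coefficients can create memory is due to Tartar [14]; see also Waurick [16]. A model for our question is the closure theorem of Camar-Eddine–Seppecher [6] for diffusion functionals. Khapalov [10] and Beauchard–Perrin–Pozzoli [2] control waves through coefficients which, unlike ours, can supply energy. Partial time reversal by a damping pulse was observed in [9]. In Section 2 we use the combination of nonresonance and Lie brackets familiar from quantum control [7].

Section 2 treats propagators on the torus. Section 3 transfers them to small scales in $\Omega$. The limit equation is characterized in Section 4, and Section 5 returns to (1.1).

All spaces are real. We put $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ and $\Box=\partial_t^2-\Delta$. The *state* of $r$ is $Dr=(\nabla r,r_t)$. It belongs to the energy space

$$\mathcal H=\{(\nabla\phi,\psi):\phi\in V,\ \psi\in H\}\subset L^2(\Omega;\mathbb R^{N+1}).$$

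A datum is a pair $d=(\xi,g)\in\mathcal D=\mathcal H\times L^1(0,T;H)$, with the sum norm. A *coefficient* is a nonnegative bounded measurable function. We write $R_ad$ for the solution of (1.2) with $Dr(0)=\xi$, and $U_a\xi$ for its final state when $g=0$. The energy estimate gives $\|Dr(t)\|\le\|d\|$ for every coefficient. For monotone operators we refer to [1], [4].

## 2. PRELIMINARIES

Let $\mathbb T=\mathbb R^N/2\pi\mathbb Z^N$, with normalized measure, and let
$$\mathfrak h=\{(\nabla\phi,\psi):\phi\in H^1(\mathbb T),\ \psi\in L^2(\mathbb T)\}.$$
Consider in $\mathfrak h$ the system

$$w_s=\nabla z,\qquad z_s=\operatorname{div}w-\alpha(s,\theta)z. \tag{2.1}$$

Denote by $\mathcal P$ the strong closure of its propagators over $[0,\sigma]$, for all coefficients $\alpha$ and all $\sigma\in2\pi\mathbb N$. It is a semigroup of contractions.

A *wall* is a compact null set $K\subset\mathbb T$ such that the first Dirichlet eigenvalue of $\mathbb T\setminus K$ is positive. Let $W_K(s)$ be the orthogonal group on $\mathfrak h$ defined by
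$$w_s=\nabla z,\qquad z\in H_0^1(\mathbb T\setminus K),\qquad z_s=\operatorname{div}w\ \text{ in }\mathbb T\setminus K.$$
For each Dirichlet eigenfunction $\phi$ with eigenvalue $\omega^2$, it rotates the plane spanned by $(\nabla\phi/\omega,0)$ and $(0,\phi)$ through the angle $\omega s$. It fixes the orthogonal complement of these planes.

**LEMMA 2.1.** *The projection $\Pi(w,z)=(w,0)$ belongs to $\mathcal P$. So does $W_K(\sigma)$, for every wall $K$ and every $\sigma\in2\pi\mathbb Z$.*

**PROOF.** For constant $\alpha\to\infty$, the propagator over $[0,2\pi]$ tends to $\Pi$ on each Fourier mode.

If $\alpha$ is independent of $s$, the resolvent at $1$ of the generator of (2.1) sends $(F,f)$ to $(F+\nabla z,z)$, where $z\in H^1(\mathbb T)$ minimizes
$$\int|F+\nabla z|^2+|z-f|^2+\alpha z^2.$$
Take $\alpha=j$ on the open $\delta$-neighbourhood of $K$, and $\alpha=0$ elsewhere. As $j\to\infty$, the minimizers converge in $H^1$ to the minimizer among functions vanishing on that neighbourhood. As $\delta\downarrow0$, these subspaces increase, and their union is dense in $H_0^1(\mathbb T\setminus K)$.

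Along a diagonal sequence the resolvents therefore converge strongly to that of $W_K$. The Trotter–Kato theorem gives the assertion for $\sigma>0$. By Dirichlet's simultaneous approximation theorem, $W_K(\sigma_j)\to I$ strongly for some $\sigma_j\to\infty$ in $2\pi\mathbb N$. This gives the remaining values of $\sigma$. ∎

The next formula is classical (see Ozawa [12]). We prove the version we need. It is the step at which $N\ge2$ is essential.

**LEMMA 2.2.** *Let $N\ge2$. Let $\lambda$ be a simple Dirichlet eigenvalue of an open rectangular box $B$, with normalized eigenfunction $\phi$. Let $O_\delta$ be the closed ball of radius $\delta$ about $x\in B$, and $c_\delta$ its capacity relative to $B$. Then $0<c_\delta\to0$, and $B\setminus O_\delta$ has normalized eigenpairs with*

$$\phi_\delta\to\phi\ \text{ in }H_0^1(B),\qquad \lambda_\delta=\lambda+c_\delta\phi(x)^2+o(c_\delta). \tag{2.2}$$

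**PROOF.** Let $P_\delta$ be the orthogonal projection of $H_0^1(B)$ onto $H_0^1(B\setminus O_\delta)^\perp$. Points have zero capacity, so $c_\delta\to0$ and $P_\delta\to0$ strongly. By the min-max principle all eigenvalues converge. By Rellich's theorem, $\|u\|_{L^2}=o(\|\nabla u\|)$ uniformly on the range of $P_\delta$.

Let $\chi\in C_c^\infty(B)$ equal $1$ near $x$. Then $\|\nabla P_\delta\chi\|^2=c_\delta$ and $P_\delta\chi=1$ on $O_\delta$, whence $\delta^N=o(c_\delta)$. A cutoff at distance $2\delta$ shows that $P_\delta(\phi-\phi(x)\chi)$ has Dirichlet integral $O(\delta^N)$. Thus
$$\|\nabla P_\delta\phi\|^2=c_\delta\phi(x)^2+o(c_\delta),\qquad\|P_\delta\phi\|_{L^2}^2=o(c_\delta).$$

The function $u=\phi-P_\delta\phi$ satisfies $(-\Delta-\lambda)u=\lambda P_\delta\phi$ in $B\setminus O_\delta$, so
$$\int|\nabla u|^2-\lambda u^2=\|\nabla P_\delta\phi\|^2-\lambda\|P_\delta\phi\|_{L^2}^2.$$
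Only one eigenvalue $\lambda_\delta$ lies in a fixed neighbourhood of $\lambda$. The other spectral components of $u$ contribute $O(\|P_\delta\phi\|_{L^2}^2)$ to the left side and to $\|u\|_{L^2}^2$. This gives the expansion and, with a choice of signs, $\phi_\delta\to\phi$ in $L^2$. The Dirichlet integrals converge as well, which proves (2.2). ∎

**THEOREM 2.3.** *If $N\ge2$, every linear contraction $C$ of a finite dimensional subspace $\mathfrak h_0\subset\mathfrak h$ is the restriction of an element of $\mathcal P$.*

**PROOF.** Let $\mathfrak g$ be the set of bounded skew-adjoint operators $X$ with $e^{tX}\in\mathcal P$ for all real $t$. By the product formulas for sums and commutators, it is a norm closed Lie algebra. Put
$$(u\wedge v)\xi=\langle v,\xi\rangle u-\langle u,\xi\rangle v.$$
For skew-adjoint $X$ we have $[X,u\wedge v]=Xu\wedge v+u\wedge Xv$.

*Rotation of one plane.* Fix $\ell_1,\dots,\ell_N$ such that the numbers $\ell_i^{-2}$ are rationally independent. We use only small boxes $B\subset\mathbb T$ with sides proportional to the $\ell_i$. Their eigenvalues $\omega_j^2$ are simple. The squares of their normalized eigenfunctions $\phi_j$, being products of squared sines, are linearly independent. The corresponding planes span
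$$\mathfrak h(B)=\{(\nabla\phi,\psi):\phi\in H_0^1(B),\ \psi\in L^2(B)\}.$$

Given $x\in B$ and $\tau\in\mathbb R$, choose $\sigma_\delta\in2\pi\mathbb Z$ with $\sigma_\delta c_\delta\to\tau$. The operator
$$W_{\partial B\cup\partial O_\delta}(\sigma_\delta)\,W_{\partial B}(-\sigma_\delta)\in\mathcal P$$
is the identity on $\mathfrak h(B)^\perp$. By (2.2), on the $j$-th plane it converges to the rotation through $\tau\phi_j(x)^2/2\omega_j$.

For each $m$, the vectors $(\phi_j(x)^2/2\omega_j)_{j\le m}$, $x\in B$, span $\mathbb R^m$. Finite products of the limits just obtained can therefore rotate the first plane through any angle while fixing the next $m-1$. Letting $m\to\infty$, we find
$$X=e\wedge f\in\mathfrak g,\qquad e=(\nabla\phi_1/\omega_1,0),\quad f=(0,\phi_1),\quad\phi_1>0.$$

*All rotations.* Define $X'=e'\wedge f'$ in the same way for a smaller box $B'\subset B$, and put $p=\langle e,e'\rangle$, $q=\langle f,f'\rangle$. Testing the equation for $\phi_1$ with $\phi_1'$ gives $p=(\omega_1/\omega_1')q$, so $0<p<q$. Direct calculation yields
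$$[X,[X,X']]=2pqX-p\,e\wedge f'-q\,e'\wedge f,$$
$$[X',[X',X]]=2pqX'-q\,e\wedge f'-p\,e'\wedge f.$$
Hence $e\wedge f'$ and $e'\wedge f$ belong to $\mathfrak g$. So does $[X,e'\wedge f]=e'\wedge e$.

The functions $\phi_1'$ span a dense subspace of $H_0^1(B)$ and of $L^2(B)$. Indeed, a distribution annihilating them has zero convolution with an approximate identity. It follows that $e\wedge\xi\in\mathfrak g$ for all $\xi\in\mathfrak h(B)$.

Call a subspace $E$ full if $\xi\wedge\eta\in\mathfrak g$ for all $\xi,\eta\in E$. For a unit vector $e$ and $\xi,\eta\perp e$,
$$[e\wedge\xi,e\wedge\eta]=-\xi\wedge\eta.$$
Thus $E$ is full as soon as $e\wedge E\subset\mathfrak g$ for one unit vector $e\in E$. Consequently each $\mathfrak h(B)$ is full, and so is the sum of two full subspaces with nonzero intersection. Cover $\mathbb T$ by finitely many boxes, each after the first meeting an earlier one. A partition of unity shows that $\mathfrak h$ is full.

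Therefore $\mathcal P$ contains every rotation of a finite dimensional subspace, extended by the identity. Any isometry between finite dimensional subspaces extends to such a rotation.

*Contractions.* Choose isometries $J_1,J_2$ of $\mathfrak h_0$ into the range and the kernel of $\Pi$, respectively. Let $G_1\in\mathcal P$ extend the isometry $J_1C+J_2(I-C^*C)^{1/2}$, and let $G_2\in\mathcal P$ extend $J_1^{-1}$. Then $G_2\Pi G_1=C$ on $\mathfrak h_0$. ∎

**REMARK.** In every dimension $N\ge1$,

$$W_K(2\pi)(0,1)=-(0,1)\quad\text{for }K=\{\theta_1=0\}, \tag{2.3}$$

since the constant $1$ is a series in the functions $\sin(j\theta_1/2)$ with $j$ odd.

## 3. A TWO-SCALE APPROXIMATING PROCESS

Write (1.2) as

$$w_t=\nabla z,\qquad z_t=\operatorname{div}w-az+g,\qquad z|_\Gamma=0. \tag{3.1}$$

Its propagators are contractions on all of $L^2(\Omega;\mathbb R^{N+1})$, so approximate solutions need not have $w$ a gradient.

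Fix distinct nonzero vectors $k_1,\dots,k_L\in\mathbb Z^N$ of integer length, and put $v_l=k_l/|k_l|$. The functions
$$\psi_0=(0,1),\qquad\psi_l(\theta)=(-v_l,1)\cos(k_l\cdot\theta)$$
are orthonormal in $\mathfrak h$. They are fixed by the undamped evolution over time $2\pi$. We identify their span $\mathfrak h_0$ with $\mathbb R^{L+1}$.

An *extended state* is a pair $X=(w,b)\in L^2(\Omega;\mathbb R^N\times\mathbb R^{L+1})$. It represents
$$J_\varepsilon X=(w,0)+\sum_{l=0}^Lb_l(x)\psi_l(x/\varepsilon).$$
Thus $b_0$ is the mean velocity, and $b_1,\dots,b_L$ are amplitudes of short waves. The operators $J_\varepsilon$ are uniformly bounded, and as $\varepsilon\to0$,

$$\|J_\varepsilon X\|\to\|X\|,\qquad J_\varepsilon X\rightharpoonup(w,b_0). \tag{3.2}$$

We use two operations on extended states.

- *Transport* over time $\tau$ evolves $(w,b_0)$ by (3.1) with $a=0$, and replaces $b_l$ by $b_l(\cdot-\tau v_l)$ for $l\ge1$.
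- *Exchange* by a matrix field $C(x)$ replaces $(w,b)$ by $(w,Cb)$.

**LEMMA 3.1.** *Suppose $b_1,\dots,b_L$ are supported at distance greater than $\tau$ from $\Gamma$, and let $X'$ be the transported state. If $\tau_\varepsilon\in2\pi\varepsilon\mathbb N$ and $\tau_\varepsilon\to\tau$, the undamped solution starting from $J_\varepsilon X$ equals $J_\varepsilon X'+o(1)$ in $L^2$ at time $\tau_\varepsilon$.*

**PROOF.** By linearity and density it suffices to treat one smooth amplitude $b_l$, $l\ge1$. Put
$$\rho(t,x)=-\frac{\varepsilon}{|k_l|}\,b_l(x-tv_l)\sin\frac{k_l\cdot(x-tv_l)}{\varepsilon}.$$
Only derivatives perpendicular to $v_l$ remain in $\Box\rho$, so $\Box\rho=O(\varepsilon)$. For $t\in2\pi\varepsilon\mathbb Z$ we have $D\rho(t)=b_l(x-tv_l)\psi_l(x/\varepsilon)+O(\varepsilon)$. Apply the energy estimate. ∎

**LEMMA 3.2.** *Let $C(x)$ be measurable, each value being the restriction to $\mathfrak h_0$ of an element of $\mathcal P$. Fix $\eta>0$ and finitely many extended states. There are $\sigma\in2\pi\mathbb N$ and coefficients on $]0,\varepsilon\sigma[\,\times\Omega$ whose propagators $U^\varepsilon$ satisfy, for each of these states,*
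$$\limsup_{\varepsilon\to0}\|U^\varepsilon J_\varepsilon(w,b)-J_\varepsilon(w,Cb)\|\le\eta.$$

**PROOF.** Approximate $C$ in measure, and then the states in $L^2$. We may thus assume that $C=C_j$ on each of finitely many disjoint open cubes in $\Omega$, that $w$ is smooth, and that $b$ is smooth with compact support in the union of the cubes.

Choose coefficients $\alpha_j$ in (2.1) whose propagators are close to $C_j$ on $\mathfrak h_0$. We may extend them by zero to a common interval $[0,\sigma]$, because undamped evolution over time $2\pi$ is an isometry fixing $\mathfrak h_0$. Let $\Psi_{jl}$ be the corresponding solution starting from $\psi_l$.

On the $j$-th cube set
$$a_\varepsilon(t,x)=\varepsilon^{-1}\alpha_j(t/\varepsilon,x/\varepsilon),\qquad Z_\varepsilon=(w,0)+\sum_lb_l(x)\Psi_{jl}(t/\varepsilon,x/\varepsilon).$$
Elsewhere set $a_\varepsilon=0$ and $Z_\varepsilon=(w,0)$. In the homogeneous system (3.1) the terms of order $1/\varepsilon$ cancel. What remains consists of $\operatorname{div}w$ and products of $\nabla b_l$ with components of $\Psi_{jl}$. It is bounded in $L^2(\Omega)$ uniformly in $t$ and $\varepsilon$, so its effect over time $\varepsilon\sigma$ tends to zero.

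Finally, on the $j$-th cube, the norm of $b_l(x)(\Psi_{jl}(\sigma)-C_j\psi_l)(x/\varepsilon)$ tends to $\|b_l\|\,\|\Psi_{jl}(\sigma)-C_j\psi_l\|$. This is as small as we wish. ∎

For $N\ge2$, Theorem 2.3 allows any measurable field of contractions in this lemma. A source $g\in L^1(0,T;H)$ contributes only $o(1)$ during an exchange.

## 4. THE LIMIT EQUATION

Fix $d_i=(\xi_i,g_i)\in\mathcal D$ and $h_i\in L^1(0,T;H)$ for $1\le i\le n$. Let $r_i=R_0(\xi_i,g_i-h_i)$, and regard $r,g,h$ as $\mathbb R^n$-valued functions. We compare three conditions.

**(a)** There are coefficients $a_k$ such that $R_{a_k}d_i\to r_i$ in distributions for every $i$.

**(b)** Inequality (1.5) holds.

**(c)** There are $0\le a_k\in C_c^\infty(Q)$ such that, for every $i$, $R_{a_k}d_i\to r_i$ in $C([0,T];H)$ and the final states converge strongly to $Dr_i(T)$.

Clearly (c) implies (a).

### From (a) to (b)

The product of a causal weight with a nonnegative nonincreasing cutoff in $t$ is a causal weight. So we may assume $\Theta=0$ near $t=T$. Put
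$$\mathcal Q(u)=\int_Q\Big(-\tfrac12\Theta_tu_t\cdot u_t-\tfrac12\sum_j\Theta_t\partial_ju\cdot\partial_ju+\sum_j(\partial_j\Theta)\partial_ju\cdot u_t\Big).$$
Let $r^k=(R_{a_k}d_i)_i$. The energy identities with multipliers $\Theta r_t^k$ and $\Theta r_t$ give

$$\mathcal Q(r^k)\le E_0+\int_Q\Theta g\cdot r_t^k,\qquad\mathcal Q(r)=E_0+\int_Q\Theta(g-h)\cdot r_t, \tag{4.1}$$

where $E_0$ is the common weighted initial energy. By the energy bound, $Dr^k\to Dr$ weakly star in $L^\infty(0,T;\mathcal H^n)$. It is therefore enough to show that $\liminf\mathcal Q(u^k)\ge0$ for $u^k=r^k-r$.

Cutting off where $\Theta=0$, we may assume $u^k\in H_0^1(Q)^n$. The symbol of $\mathcal Q$ at a unit frequency $(\tau,\kappa)\in\mathbb R\times\mathbb R^N$ is
$$-\tfrac12\big(\Theta_t-2\tau\kappa\cdot\nabla\Theta\big).$$
It is nonnegative by (1.4), since $|2\tau\kappa|\le1$. Gårding's inequality gives, for every $\delta>0$,
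$$\mathcal Q(u^k)\ge-\delta\|u^k\|_{H^1}^2-C_\delta\|u^k\|_{L^2}^2.$$
The sequence $u^k$ is bounded in $H^1$ and tends to zero in $L^2$. This proves (b).

### From (b) to (c), for $N\ge2$

Fix $\eta>0$, and put $\Sigma=h\otimes r_t+r_t\otimes h$.

*Step 1. Choice of the short waves.* In the space of integrable symmetric matrix fields on $Q$, consider the convex cone of finite sums
$$Z+\sum_v(\partial_t+v\cdot\nabla)M_v.$$
Here $Z\ge0$, the $v$ are rational unit vectors, and the $M_v\ge0$ are smooth with compact support in $Q$. We claim that $\Sigma$ lies in the closure of this cone.

Otherwise, separation gives a bounded symmetric field $\Theta$ which is nonnegative on the cone and has $\int\Theta h\cdot r_t<0$. Rational points are dense in the sphere, so $\Theta$ satisfies (1.4) in distributions. This remains true after extension by zero for $t>T$.

Let $\nu$ be a smooth extension of the inner normal. For small $\delta$, the map $\Phi=\mathrm{id}+\delta\nu$ sends $\overline\Omega$ into $\Omega$, and its differential has norm at most $1+C\delta$. Mollify $\Theta$ at a scale much smaller than $\delta$, and compose with
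$$(t,x)\mapsto\big((1+C\delta)t+\delta,\ \Phi(x)\big).$$
By the chain rule the result is a causal weight. As $\delta\to0$, these weights remain bounded and tend to $\Theta$ in $L^1$. This contradicts (b).

We can thus choose the $M_v$ and a scalar function $e\ge0$ so that

$$\sum_v(\partial_t+v\cdot\nabla)M_v\le\Sigma+eI,\qquad\int_Qe<\eta. \tag{4.2}$$

List the columns of all the matrices $M_v^{1/2}$ as $\mu_1,\dots,\mu_L$, with corresponding directions $v_1,\dots,v_L$. Each $M_v$ is then the sum of its terms $\mu_l\otimes\mu_l$. Choose distinct $k_l\in\mathbb Z^N$ which are positive integer multiples of $v_l$. These are the wave vectors used in Section 3.

*Step 2. Discretization.* Put
$$\tau=T/m_0,\qquad t_m=m\tau,\qquad H_m=\int_{t_{m-1}}^{t_m}h\,dt.$$
Let $(w^\tau,z^\tau)$ solve the undamped system with data $(d_i)_i$ between the times $t_m$, with velocity jumps

$$z_m^+=z_m^--H_m,\qquad1\le m\le m_0. \tag{4.3}$$

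As $\tau\to0$ it converges uniformly to $Dr$ in $\mathcal H^n$, including at both sides of each jump. This follows from Duhamel's formula, first for continuous $h$ and then by density.

Define two $(L+1)\times n$ matrix fields on $\Omega$. The rows of $Y_m^+$ are $z_m^+$ and the $\mu_l(t_m,x)$. The rows of $Y_m^-$ are $z_m^-$ and the $\mu_l(t_{m-1},x-\tau v_l)$. Then
$$(Y_m^+)^*Y_m^+-(Y_m^-)^*Y_m^-=-H_m\otimes z_m^+-z_m^-\otimes H_m+\sum_v\big(M_v(t_m,x)-M_v(t_{m-1},x-\tau v)\big).$$
The right side differs from
$$\int_{t_{m-1}}^{t_m}\Big(\sum_v(\partial_t+v\cdot\nabla)M_v-\Sigma\Big)dt$$
by errors whose $L^1(\Omega)$ norms have a sum tending to zero with $\tau$. For small $\tau$, (4.2) therefore gives functions $e_m\ge0$ with

$$(Y_m^+)^*Y_m^+\le(Y_m^-)^*Y_m^-+e_mI,\qquad\sum_m\int_\Omega e_m<2\eta. \tag{4.4}$$

Fix such a $\tau<\eta$. We also require that $(w^\tau,z^\tau)$ be uniformly within $\eta$ of $Dr$, and that the supports of the $M_v$ be at distance greater than $\tau$ from the lateral boundary.

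*Step 3. The exchanges.* By (4.4), the assignment
$$(Y_m^-\zeta,\sqrt{e_m}\,\zeta)\mapsto Y_m^+\zeta,\qquad\zeta\in\mathbb R^n,$$
is a well defined contraction for almost every $x$. Extend it by zero on the orthogonal complement of its domain. We obtain a contraction $(C_m,C_m')$ from $\mathbb R^{L+1}\times\mathbb R^n$ to $\mathbb R^{L+1}$, with

$$Y_m^+=C_mY_m^-+\sqrt{e_m}\,C_m'. \tag{4.5}$$

It is the product of $Y_m^+$ with a Moore–Penrose inverse. Hence it is measurable in $x$, and its row $l\ge1$ vanishes wherever $\mu_l(t_m,x)=0$.

Fix $i$. Start from the extended state with mean part $\xi_i$ and no short waves. Alternate transport over time $\tau$, with source $g_i$, and exchange by $C_m$. Call $X_m$ the state after the $m$-th exchange. The vanishing of the rows ensures the support condition of Lemma 3.1.

Let $\overline X_m$ consist of $w_i^\tau(t_m)$ and the $i$-th column of $Y_m^+$. This sequence obeys the same recursion, except for the last term of (4.5). Transport preserves distances. Since $(C_m,C_m')$ is a contraction, an exchange increases the *squared* distance by at most $\int e_m$. Thus

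$$\|X_m-\overline X_m\|^2\le2\eta\quad\text{for every }m. \tag{4.6}$$

*Step 4. The coefficient.* Apply Lemma 3.2 to each $C_m$ and to the $n$ states entering that exchange, with accuracy $\eta/m_0$. Take $\varepsilon=\tau/(2\pi j)$ with $j\to\infty$. Place the resulting coefficients on the intervals $[t_m-\varepsilon\sigma_m,t_m]$, and put $a_\varepsilon=0$ elsewhere.

For $r_i^\varepsilon=R_{a_\varepsilon}d_i$, the two lemmas, (3.2) and (4.6) give
$$\limsup_{\varepsilon\to0}\|Dr_i^\varepsilon(t_m)-J_\varepsilon\overline X_m\|\le\eta+\sqrt{2\eta}.$$
The weak limit of $J_\varepsilon\overline X_m$ is within $\eta$ of $Dr_i(t_m)$. At $t_m=T$ all the $\mu_l$ vanish, so this limit is strong. Hence
$$\limsup_{\varepsilon\to0}\|Dr_i^\varepsilon(T)-Dr_i(T)\|\le2\eta+\sqrt{2\eta}.$$

At every $t_m$, Rellich's theorem and Poincaré's inequality give a bound $C(\eta+\sqrt\eta)$ for the upper limit of $\|r_i^\varepsilon(t_m)-r_i(t_m)\|_H$. The energy estimate makes these functions uniformly Lipschitz in $t$ with values in $H$. Since $\tau<\eta$, a bound of the same form holds on all of $[0,T]$, with $C$ independent of $\eta$.

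Finally, a coefficient $a$ can be approximated boundedly and almost everywhere by $0\le a'\in C_c^\infty(Q)$. This changes the states by at most $\int_0^T\|(a-a')\partial_tR_ad_i\|\,dt$. Letting $\eta\to0$ proves (c).

We have established:

**THEOREM 4.1.** *Let $N\ge2$ and $T>0$. For any finite family of data $d_i\in\mathcal D$ and forces $h_i\in L^1(0,T;H)$, conditions (a), (b) and (c) are equivalent.*

**EXAMPLE 1. Nonlocal forces and delay.** Let $N\ge2$, and let $A$ be a bounded linear operator on $L^2(Q)$. One sequence of coefficients reproduces all finite energy solutions of
$$r_{tt}-\Delta r+Ar_t=g$$
if and only if $\int_Q\Theta Az\cdot z\ge0$ for all $n$, all $z\in L^2(Q)^n$ and all causal weights. Here $A$ acts on each component.

For sufficiency, parametrize the solutions by $(Dr(0),\Box r)\in\mathcal D$. Apply Theorem 4.1 to finite parts of a dense sequence and diagonalize. For necessity, take $r=\int_0^tz$ with $z\in C_c^\infty(Q)^n$.

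For instance, let $\Omega$ be convex, extend $z$ by zero, and put
$$(Az)(t,x)=z(t,x)+\gamma\,z(t-t_0,x-x_0),\qquad|\gamma|\le1,\quad|x_0|\le t_0.$$
The condition follows from the Cauchy–Schwarz inequality, because $\Theta(t,x)\le\Theta(t-t_0,x-x_0)$ whenever both points lie in $Q$.

**EXAMPLE 2. Prescribed final states.** Fix $x_0\in\Omega$. Choose $\ell$ so that every point of $\Omega$ is joined to $x_0$, within $\Omega$, by a path of length at most $\ell$. A causal weight is nonincreasing along every path traversed at speed at most one.

We first bring all states to rest. Let $u$ solve (1.2) with $a=1$, $g=0$ and initial state $\xi$. Its energy decays exponentially, uniformly in $\xi$, and
$$2\int_0^s\|u_t\|^2dt=\|\xi\|^2-\|Du(s)\|^2.$$
Put $T_1=s+2\ell+1$. Let $\chi(t)$ be a translate of a fixed smooth cutoff, equal to $1$ up to $s+2\ell$ and to $0$ near and after $T_1$. Define $r=F\xi=\chi u$ and $h=-\Box r$. For a sufficiently large $s$, independent of $\xi$,

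$$\int_0^s\|r_t\|^2\ge\tfrac14\|\xi\|^2,\qquad\int_{s+2\ell}^{T_1}\big(\|h\|^2+\|r_t\|^2\big)\le\tfrac12\|\xi\|^2. \tag{4.7}$$

Every family $(F\xi_i)_i$ satisfies (1.5) on $[0,T_1]$. To see this, put $\Theta_1=\Theta(s+\ell,x_0)$ and $\xi_i'=\sum_j(\Theta_1^{1/2})_{ij}\xi_j$. Apply (4.7) to the $\xi_i'$ and use the linearity of $F$.

- On $[0,s]$ we have $h=r_t$ and $\Theta\ge\Theta_1$. The contribution to (1.5) is at least $\frac14\sum\|\xi_i'\|^2$.
- On $[s,s+2\ell]$ the contribution is nonnegative.
- On the last interval $\Theta\le\Theta_1$, so $2|\Theta h\cdot r_t|\le\Theta_1h\cdot h+\Theta_1r_t\cdot r_t$. The contribution is at least $-\frac14\sum\|\xi_i'\|^2$.

Now let $T\ge T_0:=2T_1+2\ell$, and let $C$ be a linear contraction of $\mathcal H$. With $\iota(w,z)=(w,-z)$, put
$$r_i(t)=(F\xi_i)(t)+(F\iota C\xi_i)(T-t),\qquad h_i=-\Box r_i.$$
The initial and final states are $\xi_i$ and $C\xi_i$.

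Given a causal weight $\Theta$, let $\Theta_*=\Theta(T/2,x_0)$. Both $\Theta(t,x)-\Theta_*$ and $\Theta_*-\Theta(T-t,x)$ are causal weights on $[0,T_1]$. Time reversal changes the sign of $r_t$ and not that of $h$. The preceding argument, applied at both ends, therefore gives
$$\int_Q\Theta h\cdot r_t\ge\int_Q\Theta_*h\cdot r_t=\tfrac12\sum_{i,j}(\Theta_*)_{ij}\big(\langle\xi_i,\xi_j\rangle-\langle C\xi_i,C\xi_j\rangle\big)\ge0.$$
Applying Theorem 4.1 to finite parts of a dense sequence in $\mathcal H$, we obtain:

**THEOREM 4.2.** *Let $N\ge2$. There is $T_0=T_0(\Omega)$ such that, for every $T\ge T_0$, the strong closure of*
$$\{U_a:\ 0\le a\in C_c^\infty(Q)\}$$
*is the set of all linear contractions of $\mathcal H$.*

**REMARK.** Both theorems fail for $N=1$. With $g=0$, the functions $u_\pm=w\pm z$ satisfy
$$(\partial_t\mp\partial_x)u_\pm=\tfrac a2(u_\mp-u_\pm),\qquad u_+=u_-\ \text{ on }\Gamma.$$
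Hence $\max_\pm\|u_\pm\|_{L^\infty}$ cannot increase, and this bound passes to weak limits. Yet Example 2 gives a path satisfying (b) from a nonzero bounded state to an unbounded state of equal energy.

## 5. HYPERBOLIC VARIATIONAL INEQUALITIES

Let $N\ge1$. Assume that, for some $c\in\mathbb R$ and $\delta_0>0$,

$$\beta(\rho)=\{c\}\quad\text{for }0<\rho<\delta_0,\qquad[c-\delta_0,c]\subset\beta(0). \tag{5.1}$$

This holds for dry friction with $c=1$, and for the constraint $y_t\ge0$ with $c=0$. The datum $\bar d=(0,c)$ produces the state of rest, at the threshold of motion. In the proofs we subtract $c$ from $\beta$ and $f$, so that $c=0$.

Equation (1.1) is governed by a maximal monotone operator in $\mathcal H$, and we use its generalized solutions [1], [4]. An initial state outside the closure of the domain is first projected onto that convex set. The map $d\mapsto Dy$ is then nonexpansive from $\mathcal D$ to $C([0,T];\mathcal H)$.

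We also use the standard comparison estimate. Let $(\tilde w,\tilde z)$ be absolutely continuous in $\mathcal H$, with $\tilde z(t)\in V$, and let $\tilde\zeta\in\beta(\tilde z)$ take values in $H$. Over a time interval, its distance from $Dy$ increases by at most

$$\int\big\|\big(\tilde w_t-\nabla\tilde z,\ \tilde z_t-\operatorname{div}\tilde w+\tilde\zeta-f\big)\big\|\,dt. \tag{5.2}$$

Define maps into $C([0,T];H)\times\mathcal H$ by
$$S(d)=(y,Dy(T)),\qquad\mathbf R_ad=(r,Dr(T)),\quad r=R_ad.$$
Convergence of linear operators will mean convergence for each $d$, strongly in the first component and weakly in the second. For operators obeying the energy estimate this convergence is metrizable, and every sequence has a convergent subsequence.

A *generalized derivative* of $S$ at $\bar d$ is a limit of derivatives $S'(d_k)$, where $d_k\to\bar d$ and $S$ is Gâteaux differentiable at each $d_k$; compare [13].

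A *pattern* $\pi$ consists of finitely many disjoint intervals $I_m=[t_m,t_m']\subset\,]0,T[$ of positive length, together with sets $E_m$. Each $E_m$ is a finite union of open cubes whose closures are disjoint and lie in $\Omega$. A pattern defines a linear evolution $\mathbf R^\pi$ as follows.

- Outside the $I_m$, system (3.1) holds with $a=0$.
- At $t_m$, the velocity is set to zero on $E_m$.
- During $I_m$, we have $w_t=\nabla z$ and $z=0$ on $\overline E_m$, while $z_t=\operatorname{div}w+g$ in $\Omega\setminus\overline E_m$. This is the Dirichlet evolution used for walls in Section 2.

**LEMMA 5.1.** *Every $\mathbf R_a$ is a limit of operators $\mathbf R^\pi$.*

**PROOF.** We may assume $a$ smooth. For $h=ar_t$, the jumps (4.3) read
$$z_m^+=(1-\tau a(t_m,\cdot))z_m^-+o(\tau),$$
uniformly in $m$. By contractivity, $\mathbf R_a$ is a limit of undamped evolutions interrupted by these multiplications. The jump at $T$ may be omitted.

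Each function $\tau a(t_m,\cdot)$, with values in $[0,1]$, is a weak star limit of indicators of sets $E_m$. The evolution depends weakly continuously on one multiplier when the others are fixed. We can therefore replace them one at a time. Finally, an instantaneous jump is the strong limit of the evolution through $I_m$ as $t_m'\downarrow t_m$. In these limits, convergence in $C([0,T];H)$ follows from the energy bound and compactness. ∎

We next realize a pattern as a contact set. Let $\phi_0>0$ be the first Dirichlet eigenfunction of $\Omega$. Choose smooth functions with values in $[0,1]$ as follows.

- $\chi_m(t)$ and $p_m(x)$ equal $1$ exactly on $I_m$ and on $\overline E_m$, respectively.
- The $\chi_m$ have disjoint compact supports in $]0,T[$, and $\chi_m$ is nondecreasing before $t_m$.
- $\hat\chi_m(t)$ and $\hat p_m(x)$ are positive exactly on the interior of $I_m$ and on $E_m$, respectively.

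For a smooth $\kappa(t)>0$ that is constant on each $\operatorname{supp}\chi_m$, put

$$z^*=\kappa\phi_0\prod_m(1-\chi_mp_m),\qquad\lambda=\kappa\sum_m\hat\chi_m\hat p_m,\qquad y^*=\int_0^tz^*,\qquad f^*=\Box y^*-\lambda. \tag{5.3}$$

Take $\kappa$ so small in $C^1$ that $z^*+|z_t^*|+\lambda<\delta_0$. Then $-\lambda\in\beta(z^*)$, and $y^*$ is a smooth solution of (1.1). Call its datum $d^*$.

**LEMMA 5.2.** *The map $S$ is Gâteaux differentiable at $d^*$, with derivative $\mathbf R^\pi$.*

**PROOF.** Fix a direction $(\xi_0,g)$. Let $q_s(t)$ be the difference quotient of the states, and $\xi(t)$ the state of the linear evolution. Put
$$e(t)=\limsup_{s\downarrow0}\|q_s(t)-\xi(t)\|.$$
We have $e(0)=0$. This is immediate when the velocity of $\xi_0$ lies in $C_c^\infty(\Omega)$, since $z^*(0)>0$ in $\Omega$, and it follows in general by density.

*Away from the times $t_m,t_m'$.* We show that $e$ is nonincreasing on a compact interval containing none of them. Let $E=E_m$ if the interval lies in $I_m$, and $E=\emptyset$ otherwise. Put $\Omega'=\Omega\setminus\overline E$. Consider the linear relation $\mathcal N$ in $\mathcal H$ given by
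$$(w,z)\mapsto(-\nabla z,-\operatorname{div}w+\zeta),\qquad\operatorname{div}w\in H,\quad z\in C_c^\infty(\Omega'),\quad\zeta\in C_c^\infty(E).$$

The range of $I+\mathcal N$ is dense. Indeed, let $(\nabla u,p)$ be orthogonal to it. Varying $w$ gives $p=-u$. Varying $\zeta$ gives $u=0$ on $E$, so $u\in H_0^1(\Omega')$, since $E$ has Lipschitz boundary. Varying $z$ then gives $u=0$.

Thus $\overline{\mathcal N}$ is maximal monotone. It is contained in, hence equal to, the closed monotone relation governing $\xi$. In that relation $z\in H_0^1(\Omega')$, and the second component is arbitrary on $E$.

Approximate $\xi$ and $g$ by a solution and a source that are smooth in time. The pair $[\xi,(0,g)-\xi']$ is then a smooth curve in the graph of $\overline{\mathcal N}$. Project it on a large finite dimensional subspace of the graph of $\mathcal N$. We obtain $\tilde\xi$ uniformly close to $\xi$, and an associated $\zeta$, which solve the linear equation up to a small error in $L^1$.

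The velocity of $\tilde\xi$ has fixed compact support in $\{z^*>0\}$, and $\zeta$ has fixed compact support in $\{\lambda>0\}$. For small $s$, we may therefore use $Dy^*+s\tilde\xi$ and $-\lambda+s\zeta$ in (5.2). This proves that $e$ is nonincreasing.

*Across $t_m'$.* Take $E=E_m$, and suppose $e=0$ just before $t_m'$. Approximate $\xi(t_m')$ within $\eta$ by $(w_1,z_1)$, where $\operatorname{div}w_1\in H$ and $z_1\in C_c^\infty(\Omega')$. On $[t_m'-\vartheta,t_m'+\vartheta]$, use $Dy^*+s(w_1,z_1)$ and $-\lambda$ in (5.2). This gives

$$e(t_m'+\vartheta)\le2\eta+o(1)\quad\text{as }\vartheta\downarrow0. \tag{5.4}$$

Since $e$ is nonincreasing afterwards and $\eta$ is arbitrary, $e=0$ just after $t_m'$.

*Across $t_m$.* Approximate $\xi(t_m-)$ within $\eta$ by $(w_1,z_1+z_2)$, with $w_1,z_1$ as before and $z_2\in C_c^\infty(E)$. Then $\xi(t_m+)$ is within $\eta$ of $(w_1,z_1)$.

On $E$, for $|t-t_m|\le\vartheta$, put $G=z^*-\int_{t_m}^t\lambda$. We have $z^*=G^+$ and $-\delta_0\le G_t\le0$. The product form in (5.3) gives $|\nabla G|\le C|G|$ on $\operatorname{supp}z_2$. In (5.2) take $\tilde w=\nabla y^*+sw_1$ and
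$$(\tilde z,\tilde\zeta)=\begin{cases}(z^*+sz_1,\ 0)&\text{on }\Omega',\\[2pt]\big((G+sz_2)^+,\ G_t\mathbf 1_{\{G+sz_2\le0\}}\big)&\text{on }E.\end{cases}$$
For small $s$ we have $\tilde\zeta\in\beta(\tilde z)$. The second component of the residual is $-s(\operatorname{div}w_1+g)$.

The first component is $\nabla(z^*-\tilde z)$. It is $O(s)$ uniformly in $t$, because $\nabla G$ contributes only where $|G|\le s|z_2|$. For small $s$, the perturbation of the velocity equals $s(z_1+z_2)$ at $t_m-\vartheta$, and $sz_1$ at $t_m+\vartheta$. So (5.4) holds at $t_m$ as well.

By induction, $e=0$ except possibly at finitely many interior times. This gives convergence of both components of $S$. The limit is linear in the direction, so the derivative is two-sided. ∎

Multiplying $\kappa$ by a small constant moves $d^*$ toward $\bar d$ without changing the derivative. Every $\mathbf R^\pi$ is therefore a generalized derivative at $\bar d$, and so is every limit of such operators. Conversely, nonexpansiveness forces any generalized derivative to act as a contraction from initial to final states. With Lemma 5.1 and Section 4, this gives:

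**THEOREM 5.1.** *Assume (5.1). Every limit of operators $\mathbf R_{a_k}$ is a generalized derivative of $S$ at $\bar d$. If $N\ge2$, then:*

*(i) for every finite family satisfying (1.5), one generalized derivative sends each $d_i$ to $(r_i,Dr_i(T))$;*

*(ii) for $T\ge T_0$, the maps from initial to final states given by the generalized derivatives at $\bar d$ are exactly the linear contractions of $\mathcal H$.*

We finish by placing infinitely many patterns in one solution, for any $N\ge1$ and $T>0$. Fix $0\le z_0\in C_c^\infty(\Omega)$ with $\|z_0\|=1$, and put
$$\xi_0=(0,z_0),\qquad\eta=\tfrac1{20},\qquad C_0=\|\nabla z_0\|+\|z_0\nabla\phi_0/\phi_0\|.$$
Choose $\vartheta>0$ with $3\vartheta\le T$ and $3\vartheta C_0\le\eta$. Choose $g\in C_c^\infty(]0,\vartheta[\,\times\Omega)$ which drives the undamped equation from rest to within $\eta$ of $\xi_0$ at time $\vartheta$. A short pulse with profile $z_0$ does this.

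By (2.3) and Lemma 3.2 with $L=0$, damping can send $\xi_0$ arbitrarily close to $-\xi_0$ in arbitrarily short time. By Lemma 5.1 so can a pattern. Weak approximation suffices here, because a vector of norm at most one whose inner product with $-\xi_0$ is nearly one is close to $-\xi_0$.

We can thus choose times $\vartheta=\tau_0<\tau_1<\dots<2\vartheta$ and patterns $\pi_k$ inside $]\tau_{k-1},\tau_k[$, such that the evolution over that interval sends $\xi_0$ to within $2^{-k}\eta$ of $-\xi_0$. Take the functions $\chi_m$ of $\pi_k$ supported in the same interval.

Let $\kappa_k$ be smooth and nonincreasing. Require it to equal $1$ until after those supports, to be positive before $\tau_k$, and to vanish from $\tau_k$ on. Use (5.3) with all the patterns together, and with
$$\kappa=\sum_{k\ge1}\varepsilon_k\kappa_k,\qquad\varepsilon_k>0.$$
The formulas are linear in $\kappa$, and each $\kappa_k$ meets only finitely many patterns. For rapidly decreasing $\varepsilon_k$ we obtain a smooth solution $y^*$ with a smooth datum $d^*$. Let $d^{(k)}$ be the datum corresponding to the first $k$ terms.

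Consider the difference quotients at $d^{(k)}$ in the direction $(0,g)$. Apply Lemma 5.2 on $[0,\tau_k']$, with $\tau_k'$ slightly less than $\tau_k$. At time $\tau_k'$ the quotients converge to a state within $3\eta$ of $(-1)^k\xi_0$.

After $\tau_k'$, the velocity $z^{(k)}$ of this truncated solution is a nonincreasing multiple of $\phi_0$, and $\lambda=g=0$. Keep its displacement in (5.2), and take
$$\tilde z=\big(z^{(k)}+(-1)^ksz_0\big)^+,\qquad\tilde\zeta=z_t^{(k)}-\tilde z_t.$$
For small $s$ we have $\tilde\zeta\in\beta(\tilde z)$, and $\tilde z=z^{(k)}+(-1)^ksz_0$ at time $\tau_k'$. The residual has norm at most $C_0s$.

On $[2\vartheta,3\vartheta]$ we have $z^{(k)}=0$. There, for all small $s$, the quotient of the velocities is within $5\eta$ of $z_0$ if $k$ is even, and within $5\eta$ of $0$ if $k$ is odd. Choose such a value $s=s_k<1/k$.

This choice depends only on $\varepsilon_1,\dots,\varepsilon_k$. Inductively, we can take the later $\varepsilon_j$ so small that $\|d^*-d^{(k)}\|\le\eta s_k/2$ for every $k$. By nonexpansiveness, the quotients at $d^*$ and at $d^{(k)}$ with step $s_k$ differ by at most $\eta$.

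Throughout $[2\vartheta,3\vartheta]$, the inner product of $z_0$ with the velocity quotient at $d^*$ is therefore at least $7/10$ for even $k$, and at most $3/10$ for odd $k$. We have proved:

**THEOREM 5.2.** *Assume (5.1), and let $N\ge1$, $T>0$. There are a solution $y^*\in C^\infty(\overline Q)$ of (1.1), with right-hand side $f^*\in C^\infty(\overline Q)$, and a direction $g\in C_c^\infty(Q)$ with the following property. If $y^s$ has the same initial state and right-hand side $f^*+sg$, then $(y^s-y^*)/s$ has no limit in the sense of distributions on $Q$ as $s\downarrow0$.*
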